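# Optimal Regret Bounds for Self-Bounded Prediction Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a necessary and sufficient condition for relative loss bounds against self-bounded convex losses, a class which includes the smooth nonnegative convex losses. The condition replaces the strongly convex prior in Gordon's regret theorem by a prior on distributions, and a version of his MAP algorithm then attains every attainable bound exactly. On some $d$-dimensional problems the additive term is smaller, by a factor of order $\log d$, than the original algorithm can achieve with any convex prior. This factor is the largest possible when the predictions form a zonotope, and in general it never exceeds $O(\log^2 d)$.

## 1 The inference problem

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$, a closed convex set $\mathcal W$ of predictions, and a nonempty comparison class $\mathcal U\subseteq\mathcal W$. On trial $t$ the learner picks $w_t\in\mathcal W$, sees a convex function $l_t:\mathbb R^d\to[0,\infty)$, and pays $l_t(w_t)$. Every loss is *self-bounded*:

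$$\tfrac12\|y\|_*^2\le l_t(w)\qquad\text{for all }w\text{ and all }y\in\partial l_t(w).$$

Examples are $\frac12\|w-z\|^2$, the regression loss $\frac12(x\cdot w-b)^2$ with $\|x\|_*\le1$, and any nonnegative convex function with a 1-Lipschitz gradient.

Given $\eta\in(0,1)$, an algorithm *attains the penalty* $B:\mathcal U\to\mathbb R$ if

$$\sum_{t=1}^T l_t(w_t)\le\frac1{1-\eta}\sum_{t=1}^T l_t(u)+B(u)\tag{1}$$

for all $T\ge0$, all loss sequences and all $u\in\mathcal U$. We write $B^*(\eta)$ for the infimum of the attainable constant penalties. Our goal is to determine which penalties are attainable.

Gordon [Gor99] studied the MAP algorithm, now usually called follow the regularized leader. It predicts a minimizer of $l_0+\sum_{i<t}m_i$. Here $l_0$ is a closed convex prior with domain in $\mathcal W$, and $m_i\le l_i$ is a finite convex function agreeing with $l_i$ at $w_i$, such as $l_i$ itself or its tangent. His Theorem 2 gives the following bound. If $\eta_t(l_0+\sum_{i<t}m_i)$ is strongly convex for constants $1>\eta_1\ge\eta_2\ge\dots>0$, then

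$$\sum_t l_t(w_t)\le\sum_t\frac{l_t(u)}{1-\eta_t}+\frac{l_0(u)-\min l_0}{1-\eta_1}.\tag{2}$$

When $\mathcal U=\mathcal W$ is compact, let $D$ be the infimum of $\sup R-\inf R$ over strongly convex functions $R$ on $\mathcal W$. With the best prior, (2) gives the penalty $D/(\eta(1-\eta))$.

Later bounds for general norms remove the need to tune $\eta$ or refine the measure of the comparator's loss [SST10, OP18, GHU26], but they still rest on strong convexity. For linear losses and long horizons, strongly convex priors are optimal up to a constant factor [SST11, GSJ24]. A second line of work uses covering numbers. For squared error, [RS14] bounds the penalty by an entropy integral times $(\log T)/\eta$. For noiseless regression, [AHK⁺23] determines the minimax loss up to a constant factor, and [DMM26] bounds it by an entropy integral with no dependence on $T$. The latter paper asks whether such a bound survives noise. Small-loss bounds for the different class of Lipschitz losses appear in [Sak26].

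We go beyond these results in three ways. First, we characterize the attainable penalties exactly, for every norm, comparison class and $\eta$ (Theorem 2). Second, we give an explicit prior whose penalty is an entropy integral times $\log(2/\eta)/\eta$, uniformly in $T$, and we show that this dependence on $\eta$ is optimal (Theorems 3 and 5). Third, we prove that for $\eta\le1/4$ no MAP algorithm attains a constant penalty below $D/(4\eta)$, although the optimal penalty can be smaller by a factor of order $\log d$ (Theorems 4 and 5). Theorem 6 limits how large this factor can be.

The algorithm behind these results works with the set $\mathcal P$ of finitely supported distributions on $\mathcal U$. For $\nu\in\mathcal P$ define the *trimmed divergence*

$$\Delta_\eta(w|\nu)=\min_\tau\frac{\|E_\nu[(1-\tau(u))(u-w)]\|^2}{2(1-\eta)(\eta-E_\nu\tau^2)}.\tag{3}$$

The minimum is over $\tau:\operatorname{supp}\nu\to[0,1]$ with $E_\nu\tau\le\eta$. We take $0/0=0$ and $a/0=\infty$ for $a>0$. In words, we may discard up to a fraction $\eta$ of the mass of $\nu$ before comparing its mean to $w$. Given a *prior* $\Lambda:\mathcal P\to[0,\infty)$ and rates $\eta_t\in(0,1)$, set

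$$L_t(\nu)=\Lambda(\nu)+\sum_{i<t}\frac{E_\nu l_i}{1-\eta_i}.$$

**TRIMMED MAP ALGORITHM:** Choose $w_t\in\mathcal W$ so that

$$\Delta_{\eta_t}(w_t|\nu)\le L_t(\nu)-\inf L_t\qquad\text{for all }\nu\in\mathcal P.$$

This rule follows the pattern of the aggregating algorithm [Vov90] and its extension to general entropies [RFWM15]. The trimmed means in (3) are those of [KM97]. We do not claim that the rule is efficient for every prior, and we treat $\eta$ as given.

Section 2 develops the duality we need, and Section 3 proves the characterization. Sections 4 and 5 construct priors. Sections 6 through 8 compare the new algorithm with the old one.

## 2 Convex duality

We call a closed convex function $R$ *strongly convex* if $R(v)\ge R(w)+\theta\cdot(v-w)+\frac12\|v-w\|^2$ for all $v$ whenever $\theta\in\partial R(w)$. Taking conjugates shows that this is equivalent to

$$R^*(\theta+y)\le R^*(\theta)+y\cdot w+\tfrac12\|y\|_*^2\qquad\text{for all }y\text{ and }w\in\partial R^*(\theta).\tag{4}$$

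Throughout, $\xi_1,\xi_2,\dots$ are independent uniform signs. A sequence $y_t$ is *predictable* if $y_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. The following lemma is a form of Pisier's construction [Pis75, SST11].

**Lemma 1** *Let $\mathcal W$ be compact and $h(\theta)=\max_{u\in\mathcal W}\theta\cdot u$. Then*

$$D=\sup E\Big[h\Big(\sum_t\xi_ty_t\Big)-\frac12\sum_t\|y_t\|_*^2\Big],\tag{5}$$

*where the supremum is over finite predictable sequences.*

PROOF: Call the supremum $P$. Iterating (4) and using $h\le R^*+\sup R$ and $R^*(0)=-\inf R$ gives $P\le D$.

Conversely, let $\Phi(\theta)$ be the same supremum with $\theta$ added to the argument of $h$. Then $\Phi$ is convex and $h\le\Phi\le h+P$. Prepending a step gives $\Phi(\theta+y)+\Phi(\theta-y)\le2\Phi(\theta)+\|y\|_*^2$. So $s\mapsto\Phi(\theta+sy)-s^2\|y\|_*^2/2$ is continuous and midpoint concave, hence concave. This yields (4) for $R=\Phi^*$. That function lies between $-P$ and $0$ on $\mathcal W$ and is infinite elsewhere. □

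Now let $l$ be self-bounded. For each $\delta>0$ the gradient of $\sqrt{2l+\delta}$ has dual norm at most 1 wherever it exists, so $\sqrt{2l}$ is 1-Lipschitz. Take $y\in\partial l(w)$, put $\sigma=\|y\|_*$, and choose a unit vector $e$ with $y\cdot e=\sigma$. For $0<\tau<1$,

$$l(w)+y\cdot(u-w)+\tau\sigma^2\le l(u+\tau\sigma e)\le\tfrac12\big(\sqrt{2l(u)}+\tau\sigma\big)^2\le\frac{l(u)}{1-\tau}+\frac{\tau\sigma^2}2.$$

Hence, for all $\tau\in[0,1]$,

$$l(u)\ge(1-\tau)\big[l(w)+y\cdot(u-w)+\tau\sigma^2/2\big].\tag{6}$$

The extreme cases of (6) are the one-sided *Huber losses* $v\mapsto\rho_\sigma(x\cdot v-b)$, where $\|x\|_*\le1$, $\sigma\ge0$, and

$$\rho_\sigma(s)=\max_{0\le a\le\sigma}(as-a^2/2).$$

They are smooth and self-bounded, and $\rho_\sigma(s)=\sigma s-\sigma^2/2$ for $s\ge\sigma$.

**Lemma 2** *For all $w$ and $\nu$,*

$$\Delta_\eta(w|\nu)=\sup_l\Big[l(w)-\frac{E_\nu l}{1-\eta}\Big].$$

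*The supremum may be taken over all self-bounded losses or only over Huber losses.*

PROOF: For $\tau$ feasible in (3), put

$$F(\tau,y)=-y\cdot E_\nu[(1-\tau)(u-w)]-\tfrac12(\eta-E_\nu\tau^2)\|y\|_*^2.$$

This function is convex in $\tau$, which ranges over a compact convex set. It is concave in $y$, since $E_\nu\tau^2\le\eta$. By the minimax theorem [Sio58],

$$(1-\eta)\Delta_\eta(w|\nu)=\min_\tau\sup_yF=\sup_y\min_\tau F.$$

Given $l$ and $y\in\partial l(w)$, average (6) with $\tau=\tau(u)$ and use $(\eta-E_\nu\tau)(l(w)-\sigma^2/2)\ge0$. The result is $(1-\eta)l(w)-E_\nu l\le F(\tau,y)$ for every feasible $\tau$. So the supremum in the lemma is at most $\Delta_\eta(w|\nu)$.

For the reverse inequality fix $y\ne0$ and put $\sigma=\|y\|_*$. (The zero loss handles $y=0$.) Since $\tau=0$ is strictly feasible, there is a multiplier $\lambda\ge0$ such that

$$\min_\tau F=\min_{0\le\tau\le1}\big[F+\lambda(E_\nu\tau-\eta)\big].$$

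Consider the Huber loss

$$l(u)=\rho_\sigma\Big(\sigma+\frac{\lambda+y\cdot(u-w)}\sigma\Big)=\max_{0\le\tau\le1}\Big[(1-\tau)\big(\lambda+y\cdot(u-w)\big)+(1-\tau^2)\frac{\sigma^2}2\Big].$$

It has $l(w)=\lambda+\sigma^2/2$. Substituting gives $(1-\eta)l(w)-E_\nu l=\min_\tau F$. □

Write $\bar\nu$ for the mean of $\nu$. We will use the estimates

$$\frac{\operatorname{dist}(w,\operatorname{conv}\operatorname{supp}\nu)^2}{2\eta}\le\Delta_\eta(w|\nu)\le\frac{\|w-\bar\nu\|^2}{2\eta}.\tag{7}$$

The upper estimate comes from $\tau\equiv\eta$. For the lower one put $m=E_\nu\tau$. The numerator in (3) is at least $(1-m)^2\operatorname{dist}^2$, while $E_\nu\tau^2\ge m^2$ and

$$\eta(1-m)^2-(1-\eta)(\eta-m^2)=(\eta-m)^2\ge0.$$

By Lemma 2 and (7), $\Delta_\eta(\cdot|\nu)$ is finite and convex, with compact sublevel sets.

## 3 Proof strategy

We first find a condition on the prior which guarantees that a prediction exists. We then show that the potential $\inf L_t$ pays for each loss. Finally, we extract a suitable prior from any successful algorithm. Converses of this general kind appear in [AABR09, FRS18]. Here Lemma 2 makes the condition purely geometric, with no loss in the constants.

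### 3.1 Existence

Call a prior *$\eta$-convex* if every finite mixture $\mu=\sum_ip_i\nu_i$ in $\mathcal P$ satisfies

$$\sum_ip_i\Lambda(\nu_i)-\Lambda(\mu)\ge\min_{w\in\mathcal W}\sum_ip_i\Delta_\eta(w|\nu_i).\tag{8}$$

**Lemma 3** *If $\Lambda$ is $\eta_t$-convex, the trimmed MAP algorithm has a legal prediction on trial $t$.*

PROOF: Since $L_t-\Lambda$ is linear, $L_t$ also satisfies (8). So for any $\nu_1,\dots,\nu_n$ and any weights $p$,

$$\min_{w\in\mathcal W}\sum_ip_i\big[\Delta_{\eta_t}(w|\nu_i)-L_t(\nu_i)+\inf L_t\big]\le\inf L_t-L_t(\mu)\le0.$$

By the minimax theorem and compactness of sublevel sets, a single $w$ makes all $n$ brackets nonpositive. The algorithm's constraints therefore define compact sets with the finite intersection property, and these sets have a common point. □

### 3.2 One-step regret

If $w_t$ is legal, Lemma 2 shows that for every $\nu$,

$$L_{t+1}(\nu)\ge\inf L_t+\Delta_{\eta_t}(w_t|\nu)+\frac{E_\nu l_t}{1-\eta_t}\ge\inf L_t+l_t(w_t).$$

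Thus $l_t(w_t)\le\inf L_{t+1}-\inf L_t$.

### 3.3 Amortized analysis

Let $\delta_u$ be the point mass at $u$.

**Theorem 1** *For any prior and any rates $\eta_t\in(0,1)$, legal predictions of the trimmed MAP algorithm satisfy*

$$\sum_{t=1}^Tl_t(w_t)\le\sum_{t=1}^T\frac{l_t(u)}{1-\eta_t}+\Lambda(\delta_u)-\inf\Lambda\qquad\text{for all }u\in\mathcal U.$$

PROOF: Add the one-step inequalities and use $\inf L_{T+1}\le L_{T+1}(\delta_u)$. □

### 3.4 The converse

At a constant rate, every bound of the form (1) is an instance of Theorem 1.

**Theorem 2** *For $\eta\in(0,1)$ and $B:\mathcal U\to\mathbb R$, the following are equivalent.*

*(a) Some algorithm attains $B$ on all sequences of Huber losses.*

*(b) There is an $\eta$-convex prior with $0\le\Lambda(\nu)\le E_\nu B$ for all $\nu$.*

*(c) For some prior, the trimmed MAP algorithm with rate $\eta$ attains $B$ on all sequences of self-bounded losses.*

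*Moreover,*

$$B^*(\eta)=\sup E\sum_{t=1}^n\min_{w\in\mathcal W}E\big[\Delta_\eta(w|\nu_t)\bigm|\mathcal F_{t-1}\big].$$

*The supremum is over $\mathcal U$-valued random variables $u$ and filtrations $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ on finite probability spaces, and $\nu_t$ is the law of $u$ given $\mathcal F_t$.*

PROOF: Lemma 3 and Theorem 1 show that (b) implies (c), and (c) plainly implies (a). Given (a), define

$$\Lambda(\nu)=\sup\sum_t\Big[l_t(w_t)-\frac{E_\nu l_t}{1-\eta}\Big]$$

over all finite runs of that algorithm on Huber losses. The empty run gives $\Lambda\ge0$, and (1) gives $\Lambda(\nu)\le E_\nu B$.

Fix a run, let $G(\nu)$ be its value in this supremum, and let $w$ be the algorithm's next prediction. Extending the run by one loss and applying Lemma 2 gives $\Lambda(\nu_i)\ge G(\nu_i)+\Delta_\eta(w|\nu_i)$. Since $G$ is affine,

$$\sum_ip_i\Lambda(\nu_i)\ge G(\mu)+\min_{w\in\mathcal W}\sum_ip_i\Delta_\eta(w|\nu_i).$$

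Taking the supremum over runs proves (8).

Call the supremum in the theorem $V$. Summing (8) along a filtration shows that every attainable constant is at least $V$. If $V<\infty$, let $V(\mu)$ be the supremum restricted to $u\sim\mu$. Revealing the index of a mixture first shows that

$$V(\mu)\ge\min_{w\in\mathcal W}\sum_ip_i\Delta_\eta(w|\nu_i)+\sum_ip_iV(\nu_i).$$

So $\Lambda(\mu)=V-V(\mu)$ satisfies (b) with $B\equiv V$. □

The nonnegative convex losses with 1-Lipschitz gradients lie between the classes in (a) and (c). They therefore admit exactly the same penalties.

## 4 Strongly convex priors

Take $\Lambda(\nu)=E_\nu l_0-\min l_0$ on $\mathcal U=\operatorname{dom}l_0$. Let $w_t$ minimize

$$F_t=l_0+\sum_{i<t}\frac{l_i}{1-\eta_i}.$$

If $\eta_tF_t$ is strongly convex, then Jensen's inequality and (7) give

$$L_t(\nu)-\inf L_t\ge F_t(\bar\nu)-F_t(w_t)\ge\frac{\|\bar\nu-w_t\|^2}{2\eta_t}\ge\Delta_{\eta_t}(w_t|\nu),$$

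so $w_t$ is legal. Gordon's hypothesis implies this strong convexity whenever each $l_i-m_i$ is convex, which covers both tangents and $m_i=l_i$. Theorem 1 then yields (2) without the factor $1/(1-\eta_1)$ on the prior and without monotonicity of the rates. A similar reweighting was used for least squares in [MC14].

At a constant rate, the same improvement holds for the original algorithm with tangents. Take $l_0=R/\eta$ with $R$ strongly convex, and let $y_t$ be the slope of the $t$th tangent. Telescoping (4) gives the usual inequality

$$\sum_ty_t\cdot(w_t-u)\le\frac\eta2\sum_t\|y_t\|_*^2+B(u),\qquad B(u)=\frac{R(u)-\min R}\eta.\tag{9}$$

Inequality (6) with $\tau=\eta$ turns (9) into (1). These constants were known for squared error [CLW96, KW97], and for smooth losses they follow from the argument of [GHU26]. For compact $\mathcal U=\mathcal W$ we obtain

$$B^*(\eta)\le D/\eta.$$

No analysis through linear regret can lower this constant. If any algorithm satisfies the inequality in (9) for all sequences with a constant $B$, then random signs and Lemma 1 give $B\ge D/\eta$.

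## 5 Multiscale priors

We now construct a prior which uses more of a distribution than its mean. It is a sum of entropies at different resolutions, a device also used in [AA20].

Suppose $\mathcal U$ has diameter $r\in(0,\infty)$. Let $N(s)$ be the least number of sets of diameter at most $s$ that cover $\mathcal U$, and put

$$\mathcal I=\int_0^\infty s\ln N(s)\,ds.$$

Let $r_j=r2^{-j}$. Taking common refinements gives nested partitions $\mathcal A_0=\{\mathcal U\},\mathcal A_1,\dots$, where the cells of $\mathcal A_j$ have diameter at most $r_j$ and $|\mathcal A_j|\le\prod_{i\le j}N(r_i)$. Then

$$\sum_jr_j^2\ln|\mathcal A_j|\le\frac43\sum_jr_j^2\ln N(r_j)\le4\mathcal I.$$

Write $\nu^j$ for the distribution that $\nu$ induces on $\mathcal A_j$, and $H$ for Shannon entropy. Set

$$\kappa=\frac\eta4,\qquad Q=16\log_2\frac{32}\eta,\qquad\Lambda(\nu)=\frac Q\kappa\sum_{j\ge1}r_j^2\big(\ln|\mathcal A_j|-H(\nu^j)\big).$$

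To analyze this prior we stop the chain of approximations separately at each point, as soon as its *relative* error is small. Only about $\log(1/\eta)$ scales then matter at any one point.

**Lemma 4** *For every self-bounded $l$ and all $\mu,\nu\in\mathcal P$,*

$$E_\mu l-\frac{E_\nu l}{1-\eta}\le\frac Q\kappa\sum_{j\ge1}r_j^2\,\mathrm{KL}(\nu^j\|\mu^j).$$

PROOF: Let $\phi=\sqrt{2l}$, and let $\phi_j(u)$ be the infimum of $\phi$ on the cell of $\mathcal A_j$ containing $u$. Then $\phi_j$ is nondecreasing in $j$, and $0\le\phi-\phi_j\le r_j$. Let $k(u)$ be the first $j\ge0$ with $r_j\le\kappa\phi_j(u)$. It is infinite only if $\phi(u)=0$. Define

$$f_j=(\phi_j^2-\phi_{j-1}^2)\mathbf 1[j\le k],\qquad\psi=\phi_0^2+\sum_{j\ge1}f_j.$$

The function $f_j$ is constant on cells of $\mathcal A_j$, and $\phi_0$ is constant. For finite $k$ we have $\psi=\phi_k^2$ and $\phi\le(1+\kappa)\phi_k$. So at every point $(1-2\kappa)\phi^2\le\psi\le\phi^2$.

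Next, $0\le f_j\le\min(\phi^2,4r_j\phi)$. If $j\le k$ then $r_{j-1}>\kappa(\phi-r_{j-1})$, and hence $r_j>\kappa\phi/4$. Therefore

$$\sum_j\frac{f_j^2}{r_j^2}\le\sum_{r_j>\phi/4}\frac{\phi^4}{r_j^2}+16\phi^2\,\#\{j:\kappa\phi/4<r_j\le\phi/4\}\le16\phi^2\Big(\frac43+\Big\lceil\log_2\frac1\kappa\Big\rceil\Big)\le Q\phi^2.$$

For probability vectors $p,q$, factor $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and recall that $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(q\|p)$. For any $f$ and $\lambda>0$ this gives

$$E_pf-E_qf\le\lambda\,\mathrm{KL}(q\|p)+\frac{E_pf^2+E_qf^2}{2\lambda}.$$

Apply it to $f_j$ with $\lambda=Qr_j^2/(2\kappa)$ and sum over $j$. Using the bounds on $\psi$,

$$(1-3\kappa)E_\mu\phi^2\le(1+\kappa)E_\nu\phi^2+\frac Q{2\kappa}\sum_jr_j^2\,\mathrm{KL}(\nu^j\|\mu^j).$$

The lemma follows because $(1+\kappa)/(1-3\kappa)\le1/(1-\eta)$ and $1-3\kappa\ge1/4$. □

**Theorem 3** *The multiscale prior is $\eta$-convex. With it, the trimmed MAP algorithm attains the constant penalty*

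$$\frac{256\log_2(32/\eta)}\eta\,\mathcal I.$$

PROOF: Given $\mu=\sum p_i\nu_i$, take $w=\bar\mu$. Since $l(\bar\mu)\le E_\mu l$, Lemmas 2 and 4 give

$$\Delta_\eta(\bar\mu|\nu_i)\le\frac Q\kappa\sum_jr_j^2\,\mathrm{KL}(\nu_i^j\|\mu^j).$$

Now (8) follows from the identity $\sum_ip_i\mathrm{KL}(\nu_i^j\|\mu^j)=H(\mu^j)-\sum_ip_iH(\nu_i^j)$. Finally, $0\le\Lambda\le4Q\mathcal I/\kappa$. □

If the best comparator is known to lose at most $L$, tuning $\eta$ gives regret

$$O\Big(\mathcal I+\sqrt{L\,\mathcal I\log(2+L/\mathcal I)}\Big)$$

for every horizon. For our class of losses, this is an entropy bound with noise of the kind asked for in [DMM26].

## 6 Limits of the MAP algorithm

From now on $\mathcal U=\mathcal W$ is compact and has diameter $r>0$. One might hope to beat $D/\eta$ with Gordon's algorithm by keeping the true losses, or by choosing a prior which is not strongly convex. Neither change gains more than a constant factor.

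**Theorem 4** *Let $\eta\le1/4$. Suppose a MAP algorithm, with any closed proper convex prior, any choice of the $m_t$ and any tie-breaking rule, attains a constant penalty $B$. Then $B\ge D/(4\eta)$.*

PROOF: We use only differentiable losses, so each $m_t$ lies between $l_t$ and its tangent at $w_t$. We will show that $2\eta l_0$ is strongly convex and that $l_0$ varies by at most $2B$ on $\mathcal W$.

*Strong convexity.* The function $\Phi=l_0^*$ is finite. Let $\theta\ne\theta'$ be points where it is differentiable, with gradients $w$ and $w'$. These are the unique minimizers of $l_0(v)-\theta\cdot v$ and $l_0(v)-\theta'\cdot v$. Put

$$\sigma=\|\theta-\theta'\|_*,\qquad x=(\theta-\theta')/\sigma,\qquad z=x\cdot(w-w')/2\ge0.$$

Begin with a Huber loss which is affine on $\mathcal W$ with gradient $-\theta$. Then alternate the losses $\rho_\sigma(\sigma+x\cdot(v-w'))$ and $\rho_\sigma(\sigma-x\cdot(v-w))$.

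By induction, the predictions after the first alternate between $w$ and $w'$. Indeed, the slopes of the tangents sum alternately to $-\theta$ and $-\theta'$, and every $m_t$ is at least its tangent, with equality at both $w$ and $w'$.

On each of these trials the learner loses $\sigma^2/2+2\sigma z$, while $(w+w')/2$ loses $\sigma^2/2+\sigma z$. Letting $T\to\infty$ in (1) gives $(1-2\eta)z\le\eta\sigma/2$. Hence

$$(\theta-\theta')\cdot(w-w')\le2\eta\|\theta-\theta'\|_*^2.$$

Every subgradient of a finite convex function lies in the closed convex hull of the limits of nearby gradients [Roc70, Theorem 25.6]. So this inequality holds for arbitrary $\theta,\theta'$ and arbitrary subgradients there. Integrating along a segment gives $\Phi(\theta+y)\le\Phi(\theta)+y\cdot w+\eta\|y\|_*^2$ for $w\in\partial\Phi(\theta)$. By (4), $2\eta l_0$ is strongly convex.

*Range.* Fix $u\in\mathcal W$ and start a new run. On trial $t$ put $\sigma_t=\|w_t-u\|$, choose $\|x_t\|_*\le1$ with $x_t\cdot(w_t-u)=\sigma_t$, and present $l_t(v)=\frac12(x_t\cdot(v-u))^2$. Since $u$ loses nothing, $\sum_t\sigma_t^2\le2B$.

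The minimum of the algorithm's objective rises by at most $l_i(w_i)$ on trial $i$. Therefore

$$l_0(w_t)+\sum_{i<t}m_i(w_t)\le\min l_0+\sum_{i<t}\sigma_i^2/2.$$

The tangent bound gives $m_i(w_t)\ge-\sigma_i^2/2-\sigma_i\sigma_t$, so

$$l_0(w_t)\le\min l_0+2B+\sigma_t\sqrt{2Bt}.$$

Summability of $\sigma_t^2$ implies $w_t\to u$ and $\liminf t\sigma_t^2=0$. Since $l_0$ is closed, $l_0(u)\le\min l_0+2B$. Combining the two parts gives $D\le4\eta B$. □

## 7 Wavelet examples

Let $d=2^J$ with $J\ge1$, and use the maximum norm. A vector is then a function on $d$ points, and the losses include squared error at any one point. For $0\le j\le J$, divide the points into $2^j$ equal intervals, said to have *level* $j$. For an interval $I$ of level less than $J$, let $\chi_I$ be $+1$ on its left half, $-1$ on its right half, and $0$ elsewhere.

Given positive weights $\alpha_0,\dots,\alpha_{J-1}$, define

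$$\mathcal W_\alpha=\Big\{\sum_{j<J}\alpha_j2^{-j/2}\sum_{I\text{ of level }j}a_I\chi_I\;:\;|a_I|\le1\Big\}.$$

For $\alpha\equiv1$ this is the Haar wavelet analog of a Hölder ball with exponent $1/2$. We will see that strong convexity pays for the 1-norm of $\alpha$, while the multiscale prior pays only for its 2-norm. We use Khinchin's inequality in the form $E|\sum c_i\xi_i|\ge(\frac12\sum c_i^2)^{1/2}$ [Sza76].

**Theorem 5** *For $\mathcal W_\alpha$,*

$$\tfrac14\|\alpha\|_1^2\le D\le\tfrac12\|\alpha\|_1^2\qquad\text{and}\qquad\mathcal I\le189\|\alpha\|_2^2.$$

*For $\alpha\equiv1$ and all $\eta\in(0,1)$, with absolute implied constants,*

$$B^*(\eta)=\Theta\Big(\frac J\eta\min\Big\{J,\log\frac2\eta\Big\}\Big).$$

PROOF: *The constant $D$.* For a vector $\xi$ of $d$ random signs,

$$Eh(\xi)\ge\sum_j\alpha_j2^{j/2}\sqrt{d2^{-j}/2}=\|\alpha\|_1\sqrt{d/2}.$$

In (5), take $y_t$ to be $s$ times the $t$th coordinate vector and optimize $s$. This gives $D\ge\|\alpha\|_1^2/4$.

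For $u=\sum c_I\chi_I$, let $R(u)=\frac12\|\alpha\|_1\sum_Ic_I^2/\alpha_{\operatorname{level}(I)}$. By Cauchy–Schwarz this quadratic form dominates $\frac12\|u\|_\infty^2$, so it is strongly convex. Its maximum on $\mathcal W_\alpha$ is $\|\alpha\|_1^2/2$.

*The entropy integral.* Fix $k\ge0$. At each level $j<k$, divide the range of each $a_I$ into $2^{k-j}$ equal parts. Since $\sum_{j<k}2^j(k-j)\le2^{k+1}$, this covers $\mathcal W_\alpha$ by at most $2^{2^{k+1}}$ sets, each of diameter at most

$$s_k=2^{1-k/2}\beta_k,\qquad\beta_k=\sum_j\alpha_j2^{-|k-j|/2}.$$

The $s_k$ decrease to zero, and $s_0\ge r$. Young's convolution inequality gives $\|\beta\|_2\le(3+2\sqrt2)\|\alpha\|_2$. Integrating over each $[s_{k+1},s_k]$,

$$\mathcal I\le\sum_k\tfrac12s_k^2\,2^{k+2}\ln2=8\ln2\,\|\beta\|_2^2\le189\|\alpha\|_2^2.$$

*The optimal penalty.* Let $\alpha\equiv1$. The upper bound follows from Section 4 and Theorem 3. We prove two lower bounds.

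For the first, draw the $a_I$ as independent signs. For each $I$, of level $j$ say, present the loss $\frac12(\chi_I\cdot v/|I|-2^{-j/2}a_I/\eta)^2$. The learner loses at least $2^{-j}/(2\eta^2)$ in expectation, and the comparator with coefficients $a_I$ loses $(1-\eta)^2$ times that amount. Summing gives $B^*(\eta)\ge J/(2\eta)$, which suffices for $\eta>1/16$.

For $\eta\le1/16$ let $k=\min\{J,\lfloor\log_2(1/(8\eta))\rfloor\}$. Process $\lfloor J/k\rfloor$ blocks of $k$ consecutive levels, from coarse to fine. For the block $i,\dots,i+k-1$, number the $n=2^{i+k}$ intervals of level $i+k$ by $q=1,\dots,n$. Let $x_q\cdot v$ be the average of $v$ over interval $q$. Finer levels contribute nothing to this average. Coarser levels of the comparator contribute an amount $p_q$ which is already fixed.

Present the losses $\frac12(x_q\cdot v-p_q-\sigma\xi_q)^2$, with fresh signs. Afterward, for each $I$ in the block, set $a_I\in\{\pm1\}$ to the sign of $\sum_q\xi_q\,x_q\cdot\chi_I$. Let $f_q$ be the block's contribution to $x_q\cdot u$. Orthogonality and Khinchin's inequality give

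$$\sum_qf_q^2\le2^{k+1},\qquad E\sum_q\xi_qf_q\ge k\sqrt{n/2}.$$

The learner's expected loss on the block is at least $n\sigma^2/2$. So $(1-\eta)$ times its loss exceeds the comparator's loss, in expectation, by at least

$$\sigma k\sqrt{n/2}-\eta n\sigma^2/2-2^k.$$

For the best $\sigma$ this is $k^2/(4\eta)-2^k\ge k^2/(8\eta)$. Summing over blocks gives $B^*(\eta)\ge Jk/(16\eta)$. □

For fixed $\eta\le1/4$ and growing $d$, Theorems 3 through 5 give the following constant penalties.

| Weights | MAP with its best prior | Trimmed MAP with the multiscale prior |
|---|---|---|
| $\alpha_j=1$ | $\Theta(\log^2d)$ | $O(\log d)$, which is optimal |
| $\alpha_j=1/(j+1)$ | $\Theta((\log\log d)^2)$ | $O(1)$ |

In the second row a dimension-free bound exists, but no MAP algorithm achieves one. Theorem 5 also shows that the logarithm in Theorem 3 cannot be removed.

## 8 The largest possible improvement

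It remains to bound the ratio of $D$ to $A=\eta B^*(\eta)$. Our argument is related to the bound on sequential Rademacher complexity by fat-shattering dimension in [BDR21], and to chaining with mutual information [AAV18]. Below, $C$ denotes an absolute constant which may change from line to line.

### 8.1 Preliminaries

Suppose an observer gradually learns about a finitely supported random $u\in\mathcal W$. Let $\|x\|_*\le1$, and suppose that $x\cdot u$ currently has conditional mean $m$ and standard deviation $s>0$. To *probe* $x$ is to reveal the integer $Y$ nearest to $2(x\cdot u-m)/s$.

A probe strictly shrinks the support of $u$. Also $E|Y|\le5/2$, so comparison with the distribution $2^{-|k|}/3$ on the integers shows that a probe has conditional entropy less than 3.

After the probe, the conditional law $\nu$ confines $x\cdot u$ to an interval of length $s/2$. So for any fixed $w$,

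$$\operatorname{dist}(w,\operatorname{conv}\operatorname{supp}\nu)\ge|x\cdot(w-u)|-s/2,$$

and the mean square of this distance is at least $s^2/4$.

Theorem 2 supplies an $\eta$-convex prior with values in $[0,B^*(\eta)]$. By (7) and (8), the probe raises the expected prior of the conditional law by at least $s^2/(8\eta)$, and other information never lowers it. Hence every observer satisfies

$$E\sum_{\text{probes}}s^2\le8A.\tag{10}$$

Probing a uniform choice between two points at distance $r$ shows that $r^2\le32A$.

We also need to limit how well an observer can guess signs. Let $Z_1,\dots,Z_T$ be functions of $\xi_1,\dots,\xi_T$, and let $q_t$ be a function of $(\xi_{<t},Z_{\le t})$. Put $\mathcal H=\sum_tH(Z_t|\xi_{<t},Z_{<t})$ and $b_t=E[\xi_t|\xi_{<t},Z_{\le t}]$. The chain rule and Pinsker's inequality give

$$T\ln2\le\mathcal H+\sum_t(\ln2-Eb_t^2/2).$$

By Cauchy–Schwarz,

$$E\sum_t\xi_tq_t\le\Big(2\mathcal H\sum_tEq_t^2\Big)^{1/2}.\tag{11}$$

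### 8.2 The bound

A *zonotope* is an affine image of a cube. The sets $\mathcal W_\alpha$ are zonotopes.

**Theorem 6** *For every norm, every compact convex $\mathcal W\subset\mathbb R^d$ and every $\eta\in(0,1)$,*

$$\frac D{C\eta\log^2(2d)}\le B^*(\eta)\le\frac D\eta.$$

*If $\mathcal W$ is a zonotope, $\log^2(2d)$ may be replaced by $\log(2d)$.*

PROOF: The upper bound was proved in Section 4. For the lower bound we estimate (5). Write $y_t=\sigma_tx_t$ with $\sigma_t=\|y_t\|_*$ and $\|x_t\|_*\le1$, and put $S^2=E\sum\sigma_t^2$.

By a volume comparison, $\mathcal W$ has an $(r/\sqrt d)$-net with at most $(1+2\sqrt d)^d\le e^{2d^2}$ points. Let $u$ maximize $\sum\xi_ty_t\cdot u$ over this net. By John's theorem, $\|\cdot\|_*$ is within a factor $\sqrt d$ of a Euclidean norm, so $E\|\sum\xi_ty_t\|_*\le\sqrt d\,S$. Therefore

$$Eh\Big(\sum_t\xi_ty_t\Big)\le E\sum_t\xi_t\sigma_t\,x_t\cdot u+rS.$$

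Let $K=\lceil\log_2(2d)\rceil$ and $r_j=r2^{-j}$. For each $j=0,\dots,K$ introduce a separate observer who sees the signs in order. Just before seeing $\xi_t$, observer $j$ probes $x_t$ until the conditional standard deviation is at most $r_j$. Call the resulting conditional mean $m_t^j$. Since $\sigma_t$ is predictable,

$$E\sum_t\sigma_t^2(x_t\cdot u-m_t^j)^2\le r_j^2S^2.$$

By (10), the conditional entropies of this observer's probes total at most $24A/r_j^2$. Add a last observer, numbered $K+1$, who is told $u$ at the start, so that $m_t^{K+1}=x_t\cdot u$. This message has entropy at most $2d^2\le64A/r_K^2$.

Observer 0 never probes, so $E\sum\xi_t\sigma_tm_t^0=0$. For $1\le j\le K+1$, apply (11) with $q_t=\sigma_t(m_t^j-m_t^{j-1})$, where $Z_t$ lists the answers and messages given to observers $j$ and $j-1$ on trial $t$. Subadditivity of entropy gives $\mathcal H\le CA/r_{j-1}^2$, while $\sum Eq_t^2\le4r_{j-1}^2S^2$. So each $j$ contributes at most $C\sqrt A\,S$, and

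$$Eh\Big(\sum_t\xi_ty_t\Big)\le CK\sqrt A\,S.$$

Lemma 1 now gives $D\le CK^2A$.

For a zonotope, $h(\theta)=\theta\cdot v_0+\sum_i|\theta\cdot v_i|$ for some vectors $v_i$. Davis's inequality [Dav70] bounds the mean absolute value of a martingale started at zero by $C$ times the mean of its square function. Apply it to each $\sum_t\xi_ty_t\cdot v_i$, and then apply Khinchin's inequality. We get

$$Eh\Big(\sum_t\xi_ty_t\Big)\le C\,Eh\Big(\sum_t\xi_t'y_t\Big)$$

for independent signs $\xi_t'$. By conditioning on the $y_t$ and using Jensen's inequality, it suffices to prove $Eh(\sum\xi_ty_t)\le C\sqrt{KA}\,S$ for deterministic $y_t$.

In that case define $u$ as before, but use a single observer who sees no signs. In phase $j=1,\dots,K$, this observer probes any $x_t$ whose conditional standard deviation exceeds $r_j$, until none remains. Let $n_j$ be the expected number of probes in phase $j$, and let $m_t^j$ be the conditional mean after that phase. Now (10) applies to all phases together, so $\sum_jn_jr_j^2\le8A$.

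Apply (11) to the same differences $q_t$, with $Z_1$ the record of the first $j$ phases. The terms $j\le K$ total at most

$$CS\sum_{j\le K}r_j\Big(\sum_{i\le j}n_i\Big)^{1/2}\le CS\Big(K\sum_in_ir_i^2\Big)^{1/2}\le C\sqrt{KA}\,S.$$

The term $j=K+1$ and the error from the net are at most $C\sqrt A\,S$, as before. Lemma 1 gives $D\le CKA$. □

## 9 Conclusion

A relative loss bound against self-bounded losses is attainable exactly when a suitable $\eta$-convex prior exists, and the trimmed MAP algorithm then attains it. Strongly convex priors are a special case which can be far from optimal. For each fixed $\eta$, the worst-case ratio of their penalty to the optimal one is $\Theta(\log d)$ over zonotopes.

Two questions remain open. Over all convex sets, we have placed this worst-case ratio only between $\log d$ and $\log^2d$. We also do not know when the multiscale prior, or one that does as well, can be implemented in polynomial time.
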